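# A Product Law for the Label Complexity of Cost-Sensitive Online Active Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A detector of malicious URLs makes two kinds of errors with very different costs, and it can afford few labels. Existing guarantees either leave the number of labels unbounded or measure difficulty by the total error of the best classifier. We show that the label complexity is governed by the *product* of the two kinds of errors. Consider an arbitrary stream of $T$ examples, $N$ experts, misclassification costs $c_p+c_n=1$, and a budget of $m$ labels. Given $A$ and $B$, our algorithm has regret

$$O\Big(\sqrt{\min(c_pA,c_nB)\ln N}+\sqrt{AB\ln N/m}+T\ln N/m\Big)$$

against every expert with at most $A$ false negatives and $B$ false positives. For large $N$, this is minimax optimal up to a universal constant unless the last term dominates, and up to a factor $O(\log m)$ in all cases. For i.i.d. data with an unknown fraction $p$ of positives and a class of VC dimension $V$, we deduce that $\tilde O\big(V(\alpha\beta+\varepsilon)/(p\varepsilon^2)\big)$ labels suffice to match, within $\varepsilon$, the balanced accuracy of any member with miss rate $\alpha$ and false alarm rate $\beta$. The product term is necessary here too.

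**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Cost-Sensitive Learning, Online Learning, Active Learning, Label Complexity

## 1. INTRODUCTION

A system that screens URLs must judge each one as it arrives. Malicious URLs are rare, a miss is far more expensive than a false alarm, and a reliable label takes human effort. Zhao and Hoi [22] formulated this task as cost-sensitive online active learning. They bounded the cost and the balanced accuracy of a margin-based learner, and found experimentally that about 0.5% of the labels were enough. Their analysis does not bound the number of queries, so it leaves open how many labels the task requires.

Two lines of work give partial answers. On arbitrary streams, label-efficient prediction [9] achieves regret of about $\sqrt{TL\ln N/m}+T\ln N/m$, where $L$ is the loss of the best of $N$ experts. On i.i.d. data with equal costs, Hanneke [11] proved that the leading term of the optimal label complexity is of order $V\nu^2/\varepsilon^2$, where $\nu$ is the best error rate in the class. Both answers add the two kinds of errors together. In detection, however, one kind is usually much smaller than the other. The best fully supervised learner in [22] has miss rate $\alpha\approx0.136$ and false alarm rate $\beta\approx0.009$.

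This paper determines the label complexity when the two kinds are kept apart. We obtain three results.

1. **An upper bound for arbitrary streams** (Theorems 1 and 2). The regret caused by noise under a label budget is $\sqrt{AB\ln N/m}$, whatever the costs. The bound holds with high probability against adaptive adversaries, and the budget is never exceeded.
2. **A matching lower bound** (Theorem 3), whose constants do not depend on the costs.
3. **The product law for i.i.d. data** (Theorems 4 and 5). Up to a logarithm, the factor $\nu^2$ in [11] can be replaced by the product of the two error probabilities. For balanced accuracy the leading term is $V\alpha\beta/(p\varepsilon^2)$, and the class ratio need not be known.

The improvement can change the rate of convergence. With equal costs, $A=T/4$ and $B\le T/m$, bounds based on the total loss give average regret of order $m^{-1/2}$, whereas ours gives $m^{-1}$. Similarly, if the false alarm rate is of order $p$, as it is for any detector with constant precision, the imbalance factor $1/p$ disappears from the $\varepsilon^{-2}$ term.

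Section 2 discusses earlier work, and Section 3 describes the model and the algorithms. Section 4 proves the bounds for arbitrary streams, Section 5 treats i.i.d. data, and Section 6 concludes.

## 2. RELATED WORK

### 2.1 Online Learning with Few Labels

Label-efficient prediction was introduced by Helmbold and Panizza [13]. Cesa-Bianchi, Lugosi and Stoltz [9] found its worst-case rate and the small-loss bound quoted above. When all labels are given, the classical small-loss bound is $O(\sqrt{L\ln N}+\ln N)$ [7]. For $m=T$, our bound replaces $L$ by the smaller of its two parts.

Margin-based sampling for linear classifiers was analyzed in [8]. The algorithm closest to ours is that of Castro, Hellström and van Erven [6]. It queries with probability about $4a(1-a)$, where $a$ is the weighted vote of the experts, and retains the worst-case full-information regret.

We borrow several techniques. Using slack in a loss to absorb the variance of importance weighting comes from [18], and using negative regret terms to pay for missing feedback comes from [19]. Our supermartingale is in the spirit of [10, 17]. The lower bounds build on random experts [7, 9] and on change-of-measure arguments [2, 4, 14].

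### 2.2 Cost-Sensitive and Active Learning

Trade-offs between the two kinds of mistakes were studied for noise-free, fully labeled streams in [12]. Cost-sensitive online linear learners appear in [20, 22, 23], and an asymmetric query rule in [21]. Their guarantees compare with surrogate losses.

For i.i.d. data, Aghbalou, Portier and Sabourin [1] give passive rates for the balanced risk. Cost-sensitive active learning has been analyzed under realizable regression [15] and under smoothness assumptions [16]. For equal costs, the lower bound of order $V\nu^2/\varepsilon^2$ [4, 14] was matched in [11]. That result is sharp as a function of $\nu$. We show that its hard cases must contain comparable amounts of both kinds of error, up to a logarithmic factor.

## 3. FRAMEWORK OF LEARNING WITH ASYMMETRIC SURCHARGES

### 3.1 Overview

The learner keeps weights on the experts and charges them slightly more than the true cost of their errors. It uses separate relative surcharges $\sigma_p$ for false negatives and $\sigma_n$ for false positives. By tilting its prediction, it can use the slack from either surcharge to absorb the variance caused by sampling labels.

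The remaining slack gives a negative regret term, proportional to $\sigma_p\sigma_n$, for queries made above a base rate. This is the source of the product law. It also enforces the budget: a learner that spends labels quickly has earned enough to pay for continuing with fewer.

### 3.2 Problem Formulation

There are $T$ rounds and $N\ge2$ experts. In round $t$, an adversary who knows the past chooses advice $h_t\in\{0,1\}$ for each expert $h$ and a hidden label $y_t\in\{0,1\}$, where 1 means malicious. The learner sees the advice, predicts $\hat y_t\in\{0,1\}$, and may then query $y_t$. It may query at most $m$ times, where $1\le m\le T$.

Let $M_p$ and $M_n$ count false negatives and false positives. As in [22],

$$cost=c_pM_p+c_nM_n,\qquad c_p,c_n>0,\quad c_p+c_n=1.$$

The regret against $h$ is

$$\mathrm{Reg}(h)=cost(\text{learner})-cost(h)=\sum_{t=1}^T(h_t-\hat y_t)(y_t-c_n).\tag{1}$$

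We call $h$ an *$(A,B)$-expert* if $M_p(h)\le A$ and $M_n(h)\le B$. We assume that

$$0\le A\le2c_nT,\qquad 0\le B\le2c_pT.\tag{2}$$

An expert that exceeds either limit costs more than a constant prediction. For $d\ge1$, define

$$\Gamma(d)=\underbrace{\sqrt{d\min(c_pA,c_nB)}}_{\Gamma_1}+\underbrace{\sqrt{ABd/m}}_{\Gamma_2}+\underbrace{Td/m}_{\Gamma_3}.\tag{3}$$

### 3.3 Algorithms

Fix surcharges $\sigma_p,\sigma_n\in(0,1]$ and a learning rate $0<\eta\le\max(\sigma_p,\sigma_n)/80$. Put $\kappa_p=c_p\sigma_p$ and $\kappa_n=c_n\sigma_n$. A subscript $y$ stands for $p$ when $y=1$ and for $n$ when $y=0$.

Given a weighted vote $a\in[0,1]$, let

$$v=a(1-a),\qquad s=\sigma_p(1-a)+\sigma_na,\qquad g=\frac vs,\qquad \omega=\frac v{v+s}.$$

The probability of predicting 1 and the probability of querying are

$$\pi=a+\frac\omega2\big(\sigma_na-\sigma_p(1-a)\big),\qquad q=40\eta(1+g).\tag{4}$$

The score of advice $f\in\{0,1\}$ on label $y$ is

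$$r(f,y)=(f-\pi)(y-c_n)-\omega\kappa_y\mathbb I_{(f\ne y)}.\tag{5}$$

**Algorithm 1** Surcharged selective sampling.

> **INPUT:** $\sigma_p,\sigma_n,\eta$.
> **INITIALIZATION:** $w(h)=1/N$ for every $h$.
> **for** each round $t$ **do**
> 1. Compute $a=\sum_hw(h)h_t$ and the quantities in (4).
> 2. Independently draw $\hat y_t\sim\mathrm{Bernoulli}(\pi)$ and $Z_t\sim\mathrm{Bernoulli}(q)$, and predict $\hat y_t$.
> 3. If $Z_t=1$, query $y_t$, divide each $w(h)$ by $1-(\eta/q)\,r(h_t,y_t)$, and renormalize.

The following proposition shows that these steps are well defined and explains the choice of (4).

**PROPOSITION 1.** *Let $X=\omega s/2$ and $\theta=\eta/q$. Then:*

*(i) $0<q\le1$ and $|\pi-a|\le X\le v/2$, so $\pi\in[0,1]$.*

*(ii) $\eta\le\theta\le1/40$, $\ \theta v=X/20$, and $|\theta r|\le1/20$.*

*(iii) $X\ge0.4\,\sigma_p\sigma_n\,g$.*

*(iv) For each $y$ and for $f\sim\mathrm{Bernoulli}(a)$, $\ \mathbb E\,r(f,y)=-c_yX$ and $\mathbb E\,r(f,y)^2\le5c_yv$.*

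PROOF. Since $g\le\min(a/\sigma_p,(1-a)/\sigma_n)$, we have $1+g\le2/\max(\sigma_p,\sigma_n)$, and hence $q\le1$. The rest of (i) and (ii) follows from (4), from $|r|\le2$, and from

$$X=\frac{vs}{2(v+s)},\qquad \theta=\frac{s}{40(v+s)}.$$

For (iii), the AM–GM inequality gives $s^2\ge4\sigma_p\sigma_nv$, and also $s\ge\min(\sigma_p,\sigma_n)\ge\sigma_p\sigma_n$. Therefore

$$g=2X\,\frac{v+s}{s^2}\le\frac{5X}{2\sigma_p\sigma_n}.$$

For (iv), the mean is $c_p[a-\pi-\omega\sigma_p(1-a)]$ when $y=1$ and $c_n[\pi-a-\omega\sigma_na]$ when $y=0$. Both equal $-c_yX$. Since $|r(1,y)-r(0,y)|\le2c_y$, the second moment is at most $c_y^2(4v+X^2)\le5c_yv$. □

To respect the budget, we run Algorithm 1 in phases.

**Algorithm 2** Surcharged selective sampling with a budget.

> **INPUT:** scales $R_j=4^{j-1}R_1$ and, for each phase $j$, a budget $m_j$, a confidence level $D_j\ge1$ and two surcharges.
> **for** $j=1,2,\ldots$ until the stream ends **do**
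> 1. If $R_j\ge T\min(c_p,c_n)$, the phase is *terminal*. Make no more queries. Always predict 1 if $c_n\le c_p$, and 0 otherwise.
> 2. Otherwise restart Algorithm 1 with $\eta=D_j/R_j$, and run it until it has made $\lfloor m_j\rfloor$ queries.

We call the input *admissible* if every non-terminal phase satisfies

$$\text{(a) }\max(\sigma_p,\sigma_n)\ge\frac{80D_j}{R_j},\qquad\text{(b) }R_j\ge\frac{164\,TD_j}{m_j},\qquad\text{(c) }\kappa_p\kappa_n\ge\frac{12000\,D_j}{m_j}.$$

No attempt has been made to optimize the constants.

### 3.4 Time and Space Complexity

Both algorithms use $O(N)$ arithmetic operations per round and store $O(N)$ numbers. They keep no past examples.

## 4. ANALYSIS OF THEORETICAL BOUNDS

### 4.1 Upper Bounds

The first lemma contains the negative term described in Section 3.1.

**LEMMA 1.** *Run Algorithm 1 and let $D>0$. With probability at least $1-(N^2+1)e^{-D}$, the following hold on every prefix of the stream and for every expert $h$:*

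$$\mathrm{Reg}(h)\le\kappa_pM_p(h)+\kappa_nM_n(h)+\frac D\eta-0.16\,\kappa_p\kappa_n\sum_tg_t,\tag{6}$$

$$\sum_tZ_t\le80\eta\sum_t(1+g_t)+D.\tag{7}$$

PROOF. Fix a round and condition on the past, the advice and the label $y$. If a query is made, the normalizing constant is

$$W=\mathbb E_{f\sim\mathrm{Bernoulli}(a)}\frac1{1-\theta r(f,y)}.$$

For $|z|\le1/2$ we have $(1-z)^{-1}\le1+z+2z^2$. Proposition 1 then gives

$$W\le1-\theta c_yX+10\theta^2c_yv=1-\theta c_yX/2.$$

Fix $h$, write $r=r(h_t,y)$, and let $w'$ denote the weights after the round. Since $q\theta=\eta$ and $1-\theta r\ge19/20$,

$$\mathbb E\frac{w(h)}{w'(h)}=1-q+q(1-\theta r)W\le1-\eta r-\tfrac{19}{40}\eta c_yX\le\exp\big(-\eta r-\tfrac{19}{40}\eta c_yX\big).$$

Next let $\xi=(\pi-\hat y_t)(y-c_n)$. It has mean zero, and its variance is

$$c_y^2\pi(1-\pi)\le c_y(v+|\pi-a|)\le\tfrac32c_yv.$$

Using $e^z\le1+z+z^2$ for $|z|\le1$, together with $\eta v\le\theta v=X/20$, we get $\mathbb E\,e^{\eta\xi}\le\exp(\frac3{40}\eta c_yX)$. The prediction and the query are independent, so

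$$\mathbb E\Big[e^{\eta(r+\xi+0.4c_yX)}\,\frac{w(h)}{w'(h)}\Big]\le1.$$

The running product of these factors is therefore a nonnegative supermartingale. The weight ratios telescope to a number that is at least $1/N$. By Ville's maximal inequality, except with probability $Ne^{-D}$, every prefix satisfies

$$\sum_t(r_t+\xi_t+0.4c_{y_t}X_t)\le D/\eta.$$

By (5), $r_t+\xi_t\ge(h_t-\hat y_t)(y_t-c_n)-\kappa_{y_t}\mathbb I_{(h_t\ne y_t)}$. By Proposition 1(iii) and $c_y\ge c_pc_n$, we have $0.4c_{y_t}X_t\ge0.16\kappa_p\kappa_ng_t$. A union bound over $h$ now proves (6).

Finally, $\mathbb E\,e^{Z_t-2q_t}\le1$ conditionally on the past. Ville's inequality gives (7) except with probability $e^{-D}$. □

The next lemma shows that a phase which exhausts its labels pays for its successor.

**LEMMA 2.** *Run Algorithm 2 with admissible input. Given that phase $j$ starts, with probability at least $1-(N^2+1)e^{-D_j}$ its regret against every $h$ is at most*

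$$\kappa_pM_p^{j}(h)+\kappa_nM_n^{j}(h)+R_j-3R_{j+1}\,\mathbb I_{(\text{phase }j+1\text{ starts})},$$

*where the superscript $j$ restricts the counts to the phase.*

PROOF. A terminal phase costs at most $T\min(c_p,c_n)\le R_j$ and has no successor. For any other phase, (a) allows us to apply Lemma 1 with $D=D_j$, and then $D/\eta=R_j$.

Suppose that the phase exhausts its budget. By (7),

$$m_j-1\le80\eta T+80\eta\sum_tg_t+D_j.$$

By (b) and $R_j<T$, we have $1\le D_j\le\eta T\le m_j/164$. Hence $80\eta\sum_tg_t\ge m_j/2$. By (c),

$$0.16\,\kappa_p\kappa_n\sum_tg_t\ \ge\ 0.16\cdot\frac{12000D_j}{m_j}\cdot\frac{m_jR_j}{160D_j}=12R_j=3R_{j+1}.$$

Substituting this into (6) completes the proof. □

We can now prove the main upper bound.

**THEOREM 1.** *Let $A,B$ satisfy (2), let $\delta\in(0,1)$, and put $d=\ln(2N/\delta)$. There is an input with which Algorithm 2 never queries more than $m$ labels and, with probability at least $1-\delta$,*

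$$\mathrm{Reg}(h)\le C\left(\sqrt{d\min(c_pA,c_nB)}+\sqrt{\frac{ABd}{m}}+\frac{Td}m\right)$$

*for all $(A,B)$-experts $h$ simultaneously. Here $C$ is a universal constant.*

PROOF. With the convention $R_j/0=\infty$, take

$$m_j=2^{-j}m,\qquad D_j=2^jd,\qquad R_j=24000\cdot4^j\,\Gamma(d),$$

$$\kappa_p=\min(c_p,R_j/A),\qquad\kappa_n=\min(c_n,R_j/B).$$

The budgets sum to at most $m$. We check admissibility.

The term $\Gamma_3$ gives $R_j\ge24000\,TD_j/m_j$. This implies (b), and also $R_j\ge80D_j$. The term $\Gamma_1$ gives $R_j^2\ge80D_j\min(c_pA,c_nB)$. Condition (a) follows, because

$$\max(\sigma_p,\sigma_n)=\min\Big(1,\frac{R_j}{\min(c_pA,c_nB)}\Big).$$

For (c), the product $\kappa_p\kappa_n$ is one of

$$\frac{R_j^2}{AB},\qquad\frac{c_pR_j}B,\qquad\frac{c_nR_j}A,\qquad c_pc_n.$$

The first is at least $12000D_j/m_j$ because of the term $\Gamma_2$. The second and third are at least $R_j/(2T)$ by (2). So is the fourth, since $c_pc_n\ge\min(c_p,c_n)/2$ and the phase is not terminal. As $R_j/(2T)\ge12000D_j/m_j$, condition (c) holds.

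Lemma 2 fails in some phase with probability at most

$$\sum_{j\ge1}(N^2+1)e^{-2^jd}\le4N^2e^{-2d}\le\delta.$$

Suppose that it does not fail, and let $h$ be an $(A,B)$-expert. Since $\kappa_pA\le R_j$ and $\kappa_nB\le R_j$, each phase $j$ other than the last has regret at most $3R_j-3R_{j+1}$. The last phase has regret at most three times its scale. The sum telescopes to $3R_1$. □

At the price of a logarithm, the learner can dispense with $A$ and $B$ and compete with every expert.

**THEOREM 2.** *Let $J=\lceil\log_2(2m)\rceil$ and $D=\ln(2N^2J/\delta)$. Suppose that $\sigma_p,\sigma_n\in(0,1]$ satisfy $c_pc_n\sigma_p\sigma_n\ge12000DJ/m$. There is an input with which Algorithm 2 queries at most $m$ labels and, with probability at least $1-\delta$, has cost at most*

$$\min_h\Big[(1+\sigma_p)c_pM_p(h)+(1+\sigma_n)c_nM_n(h)\Big]+\frac{80D}{\max(\sigma_p,\sigma_n)}+\frac{164\,TDJ}m.$$

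PROOF. Use the given surcharges in every phase, with $m_j=m/J$ and $D_j=D$. Let $R_1$ be the sum of the last two terms in the bound. This input is admissible. Since $R_{J+1}\ge T$, at most $J$ phases make queries. Thus the budget is respected, and Lemma 2 fails with probability at most $J(N^2+1)e^{-D}\le\delta$. Summing its bounds over the phases gives $\mathrm{Reg}(h)\le\kappa_pM_p(h)+\kappa_nM_n(h)+R_1$. □

**Remarks.** Some prior choice between the two kinds of error is unavoidable. Take equal costs, $m=T$, fair-coin labels, and the two constant experts. One has no false positives and the other has no false negatives. Yet every learner has expected regret $\Omega(\sqrt T)$ against the better one. So no learner satisfies Theorem 1 for all pairs $(A,B)$ at once.

The theorems extend to linear classifiers through a construction of [3]. Let $\|\mathbf x_t\|\le1$ and $\|\mathbf w\|\le U$, and count an example as an error of $\mathbf w$ when its signed margin is below 1. The Perceptron, run on the other examples, makes at most $U^2$ mistakes. Create one expert for each set of at most $U^2$ rounds. It predicts with a Perceptron, except that on those rounds it flips the prediction and updates. One of these experts errs only where $\mathbf w$ does, and $\ln N\le U^2\ln(T+1)$ in any dimension. This construction is not computationally efficient.

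### 4.2 Lower Bounds

Let $\mathcal R$ be the minimax value of $\mathbb E\,\mathrm{Reg}(h)$. The infimum is over learners that know all the parameters and make at most $m$ queries. The supremum is over streams fixed in advance and their $(A,B)$-experts $h$. By symmetry, we may assume that $c:=c_n\le1/2$.

**THEOREM 3.** *There is a universal constant $C$ with the following property. Let $N\ge CT^2$, let $A,B$ be integers satisfying (2), and put $d=\ln N$ and $\Gamma^*=\min\{cT,\Gamma(d)\}$. Then*

$$\frac{\Gamma^*}{C\ln(16m)}\le\mathcal R\le C\,\Gamma^*.$$

*If $\Gamma_1+\Gamma_2\ge\Gamma_3$, then also $\mathcal R\ge\Gamma^*/C$.*

PROOF. Always predicting 1 has regret at most $cT$. Together with Theorem 1 for $\delta=1/(2T)$, this gives the upper bound. For the lower bounds we draw the stream at random, independently of the learner. It therefore suffices to consider deterministic learners.

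***Case 1: $\Gamma_1+\Gamma_2\ge\Gamma_3$.*** By the choice of $C$, we may assume that $d\ge120$. Put

$$K=\max(A/c,B),\qquad\mu=\min(A/c,B),\qquad\Lambda=\sqrt{c\mu d\max(1,K/m)}.$$

Since $c\mu K=AB$, we have $\Lambda\ge\max(\Gamma_1,\Gamma_2)$. Hence $\Lambda\ge\Gamma(d)/4$ and $\Lambda\ge\Gamma_3/2\ge d/2$. Since $K\le2T$, we also have $\Lambda^2\le2c\mu\Gamma_3\le4c\mu\Lambda$. It follows that $\Lambda\le4c\mu$ and $K\ge\mu\ge d/4$. Set

$$u=\frac\mu{4K}\le\frac14,\qquad\Delta=\frac\Lambda{20c\mu}\le\frac15,\qquad T_0=\lfloor K/8\rfloor\in[K/16,\,T].$$

*The stream.* Let $b=1$ if $B\le A/c$, and $b=0$ otherwise. Choose a target expert $h^*$ uniformly. In each of the first $T_0$ rounds, every expert independently advises $b$ with probability $u$. The label is 1 with probability $c(1+\Delta)$ if $h^*_t=1$, and with probability $c(1-\Delta)$ if $h^*_t=0$.

As soon as $h^*$ has made $A$ false negatives or $B$ false positives, or $T_0$ rounds have passed, the stream is *cut*: all later advice and labels are 0. Thus $h^*$ is always an $(A,B)$-expert. By (1), a round before the cut has conditional expected regret $c\Delta\,\mathbb I_{(\hat y_t\ne h^*_t)}$, and a later round has nonnegative regret. We compute probabilities on the uncut stream of length $T_0$, which agrees with the actual stream up to the cut.

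*A stopping time.* Under the *reference law*, every label is drawn as if the target had advised $1-b$. Let $L_t(h)$ be the likelihood ratio of the labels queried through round $t$, for target $h$ against the reference law. Let $\bar L_t$ be its average over $h$. Given the learner's observations, the posterior probability of $h$ is $L_t(h)/(N\bar L_t)$.

Let $\tau$ be the first round in which one of the following occurs, with $\tau=\infty$ if none does:

- (E1) $h^*$ reaches $A$ false negatives or $B$ false positives;
- (E2) $\bar L_t<N^{-1/4}$;
- (E3) $L_t(h^*)>N^{1/4}$.

Write $G_t=\{\tau\ge t\}$. Let $E$ be any event determined by the learner's observations before round $t$ and the advice in round $t$. We claim that

$$\Pr(G_t,\,E,\,h^*_t=b)\le2u\Pr(G_t,\,E)+N^{-1/2}.\tag{8}$$

To see this, condition on the observations before round $t$, and let $z_h$ be the conditional probability of $G_t\cap\{h^*=h\}$. The posterior formula gives $z_h\le N^{-1/2}$. Define

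$$Y=\sqrt N\sum_hz_h\big(\mathbb I_{(h_t=b)}-2u\big).$$

The new advice is independent of the past and of $h^*$. Since $1+u(e^x-1)\le e^{2ux}$ on $[0,1]$, we have $\mathbb E\,e^Y\le1$. Therefore

$$\Pr(G_t,E,h^*_t=b)-2u\Pr(G_t,E)=\frac{\mathbb E[Y\mathbb I_E]}{\sqrt N}\le\frac{\mathbb E\,e^Y}{\sqrt N}\le N^{-1/2},$$

which proves (8).

*The stopping time is usually infinite.* If $b=1$, the expected numbers of false negatives and false positives of $h^*$ are at most $cT_0\le A/8$ and $uT_0\le B/8$. If $b=0$, they are at most $cuT_0\le A/8$ and $T_0\le B/8$. By Markov's inequality, (E1) has probability at most $1/4$.

The process $1/\bar L_t$ is a mean-one martingale in the learner's observations. So (E2) has probability at most $N^{-1/4}\le1/8$.

For (E3), we use $\mathrm{KL}(x\|x')\le(x-x')^2/(x'(1-x'))$ for Bernoulli laws. For $c,\Delta\le1/2$ it gives

$$\mathrm{KL}\big(c(1\pm\Delta)\,\big\|\,c(1\mp\Delta)\big)\le11c\Delta^2.\tag{9}$$

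Let $L=L_{\min(\tau,T_0)}(h^*)$. Only queried rounds with $h^*_t=b$ change $L$. By (8), their expected number up to the stopping time is at most $2u\min(m,K)+1$. Since $c\Delta^2u\min(m,K)=d/1600$,

$$\mathbb E\ln L\le11c\Delta^2\big(2u\min(m,K)+1\big)\le d/70+1.$$

By optional stopping, $\mathbb E(\ln L)^-\le\mathbb E[1/L]=1$. Hence

$$\Pr(\ln L>d/4)\le\frac{d/70+2}{d/4}\le\frac18.$$

Altogether, $\Pr(G_t)\ge1/2$ for all $t\le T_0$.

*The regret.* Apply (8) with $E=\{\hat y_t=b\}$. Since $u\le1/4$,

$$\Pr(G_t,\hat y_t\ne h^*_t)=u\Pr(G_t)+\Pr(G_t,E)-2\Pr(G_t,E,h^*_t=b)\ge\frac u2-\frac2{\sqrt N}.$$

Sum over $t\le T_0$ and use $uT_0\ge\mu/64$. For large enough $C$,

$$\mathcal R\ge c\Delta\Big(\frac\mu{128}-\frac{2T}{\sqrt N}\Big)\ge\frac{c\Delta\mu}{256}=\frac\Lambda{5120}\ge\frac{\Gamma(d)}{20480}.$$

***Case 2: $\Gamma_1+\Gamma_2<\Gamma_3$.*** Here a perfect expert suffices. Let

$$m'=\min(8m,T),\quad k=\min\Big(m,\Big\lfloor\frac d{\ln(16m)}\Big\rfloor\Big),\quad n=\lfloor m'/k\rfloor,\quad\ell=\lfloor T/m'\rfloor.$$

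The stream consists of $k$ groups. Each group has $n$ cells, and each cell has $\ell$ consecutive rounds. In any remaining rounds, all advice and labels are 0.

Experts are indexed by $(i_1,\ldots,i_k)\in\{1,\ldots,2n\}^k$, which is possible because $(2n)^k\le N$. In group $j$, such an expert advises 1 exactly in cell $i_j$, and nowhere if $i_j>n$. The labels are the advice of a uniformly chosen target.

Condition on the earlier groups. Consider the learner's run through group $j$ when every label in it is 0, and let $Q_j$ be the number of queries in that run. This is the actual run with probability at least $1/2$, so $\sum_j\mathbb EQ_j\le2m$.

Call a round of this run *blind* if no earlier round of its cell was queried. A blind prediction of 1 costs $c$ when $i_j>n$. A blind prediction of 0 costs $c_p\ge1/2$ when $i_j$ is its cell. Each blind round therefore contributes at least $\min(c/2,1/(4n))$ to the expected cost.

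If $\ell=1$, all $kn\ell$ rounds are blind. Otherwise $m'=8m$ and $kn\ge4m$, so the expected number of blind rounds is at least $\ell(kn-2m)\ge kn\ell/2$. In both cases,

$$\mathcal R\ge\min\Big(\frac{ckn\ell}4,\frac{k\ell}8\Big)\ge\frac1{256}\min\Big(cT,\frac{Td}{m\ln(16m)}\Big)\ge\frac{\Gamma^*}{512\ln(16m)},$$

where we used $kn\ell\ge T/4$ and $\ell\ge T/(16m)$. □

## 5. APPLICATION TO IMBALANCED I.I.D. DATA

Now let the examples be i.i.d., and let $\mathcal H$ be a class of VC dimension $V\ge1$ satisfying the usual measurability conditions. The learner outputs a possibly randomized classifier $f$, which need not belong to $\mathcal H$.

Write $\nu_p(f)$ and $\nu_n(f)$ for the probabilities of a false negative and a false positive, and let $risk(f)=c_p\nu_p(f)+c_n\nu_n(f)$. With $p=\Pr(y=1)$, the miss rate, false alarm rate and balanced accuracy are

$$\alpha(f)=\frac{\nu_p(f)}p,\qquad\beta(f)=\frac{\nu_n(f)}{1-p},\qquad BA(f)=1-\frac{\alpha(f)+\beta(f)}2.$$

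**THEOREM 4.** *Let $\delta\in(0,1/2)$. Each of the following guarantees can be achieved with probability at least $1-\delta$.*

*(i) Given the costs, an accuracy $0<\varepsilon\le\min(c_p,c_n)$, and bounds $\nu_p\le1.5c_n$ and $\nu_n\le1.5c_p$, the learner queries*

$$O\Big(\Big(\frac{\nu_p\nu_n}{\varepsilon^2}+\frac1\varepsilon\Big)\Big(V\ln\frac1\varepsilon+\ln\frac1\delta\Big)\Big)$$

*labels, and $risk(f)\le risk(h)+\varepsilon$ for all $h\in\mathcal H$ with $\nu_p(h)\le\nu_p$ and $\nu_n(h)\le\nu_n$.*

*(ii) Given $\alpha,\beta\in[0,1]$ and $\varepsilon\in(0,1]$, but not $p\in(0,1/2]$, the learner queries*

$$O\Big(\frac{\alpha\beta+\varepsilon}{p\,\varepsilon^2}\Big(V\ln\frac1{p\varepsilon}+\ln\frac1\delta\Big)\Big)$$

*labels, and $BA(f)\ge BA(h)-\varepsilon$ for all $h\in\mathcal H$ with $\alpha(h)\le\alpha$ and $\beta(h)\le\beta$.*

PROOF. (i) Let $\varepsilon'=\varepsilon/8$ and $D=V\ln(1/\varepsilon)+\ln(1/\delta)$. Draw $O(D/\varepsilon)$ unlabeled points. By the $\varepsilon$-net theorem [5], applied to symmetric differences, with probability $1-\delta/3$ any two members of $\mathcal H$ that agree on these points disagree with probability at most $\varepsilon'$. Keep one representative of each pattern as an expert. Sauer's lemma gives $\ln N=O(D)$.

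Apply Theorem 1, with failure probability $\delta/3$, to $T$ fresh examples, taking

$$A=(\nu_p+2\varepsilon')T,\qquad B=(\nu_n+2\varepsilon')T.$$

These values satisfy (2). Let $f_t(x)$ be the probability that the learner would predict 1 on instance $x$ in round $t$. Output $f=\frac1T\sum_tf_t$.

Take $T\ge m$ to be a sufficiently large multiple of $D/\varepsilon^2$. By the Hoeffding–Azuma inequality and a union bound, two things hold with probability $1-\delta/3$. Both error counts of every expert are within $\varepsilon'T$ of their means, and the learner's cost is within $\varepsilon'T$ of $\sum_trisk(f_t)$. The representative of each eligible $h$ is then an $(A,B)$-expert, and

$$risk(f)\le risk(h)+3\varepsilon'+O\Big(\sqrt{D/T}+\sqrt{(\nu_p\nu_n+\varepsilon)D/m}+D/m\Big).$$

With the stated number of labels, the right side is at most $risk(h)+\varepsilon$.

(ii) Put $\zeta=\min\{1/3,\ \varepsilon/\min(\alpha,\beta)\}$. Query fresh examples until a sufficiently large multiple of $\zeta^{-2}\ln(1/\delta)$ positives has appeared. By Chernoff's bound, with probability $1-\delta/2$ this takes $O(\zeta^{-2}\ln(1/\delta)/p)$ labels and estimates $p/(1-p)$ within a factor $\sqrt{1+\zeta}$. This number of labels is within the claimed bound, because $\min(\alpha,\beta)^2\le\alpha\beta$.

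Multiply the estimate by $\sqrt{1+\zeta}$ if $\beta\le\alpha$, and divide it by this factor otherwise. Use the result as $c_n/c_p$. Then $c_n/c_p=\lambda p/(1-p)$, where $\lambda\in[1,1+\zeta]$ in the first case and $1/\lambda\in[1,1+\zeta]$ in the second. Consequently $\frac34p\le c_n\le\frac43p$ and $c_p\ge\frac34(1-p)$, and

$$risk(f)=c_p\,p\,\big(\alpha(f)+\lambda\beta(f)\big).$$

Apply (i) with $\nu_p=\frac43c_n\alpha$, $\nu_n=\frac43c_p\beta$, accuracy $c_pc_n\varepsilon/2$, and failure probability $\delta/2$. The number of labels is as claimed, and

$$\alpha(f)+\lambda\beta(f)\le\alpha(h)+\lambda\beta(h)+2\varepsilon/3.$$

Dividing by $\min(1,\lambda)$ gives

$$\alpha(f)+\beta(f)\le\alpha(h)+\beta(h)+\zeta\min(\alpha,\beta)+\varepsilon\le\alpha(h)+\beta(h)+2\varepsilon.\qquad\square$$

The product term cannot be avoided, even with unlimited unlabeled data.

**THEOREM 5.** *Let $V\ge1$, $p\in(0,1/2]$, $\alpha,\beta\in(0,1]$ and $0<\varepsilon\le\min(\alpha,\beta)/320$. There is a class of VC dimension $V$ with the following property. If a learner makes at most $m$ queries and achieves the accuracy guarantee of Theorem 4(ii) with probability $7/8$, then $m=\Omega\big(V\alpha\beta/(p\varepsilon^2)\big)$. This holds even if it knows $p$ and the distribution of the instances.*

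PROOF. Put

$$n=\Big\lceil\frac{4\max(\alpha,\beta)}{\min(\alpha,\beta)}\Big\rceil,\qquad w=\frac{\max(\alpha,\beta)}4,\qquad\Delta=\frac{8\varepsilon n}w\le\frac{160\,\varepsilon}{\min(\alpha,\beta)}\le\frac12.$$

Let $b=1$ if $\beta\le\alpha$, and $b=0$ otherwise. Spread mass $w$ uniformly over $V$ groups of $n$ points. The class contains every classifier that outputs $b$ at one point of each group and $1-b$ at the others. Its VC dimension is $V$.

Choose a target $h^*$ uniformly. A point is positive with probability $p(1+\Delta)$ where $h^*=1$, and with probability $p(1-\Delta)$ where $h^*=0$. Add one surely positive and one surely negative point, both classified correctly by the whole class. Give them the masses that make $\Pr(y=1)=p$. These masses do not depend on $h^*$.

The rates $(\alpha(h^*),\beta(h^*))$ are at most $(w,2w/n)$ if $b=1$, and at most $(w/n,2w)$ if $b=0$. So $h^*$ is eligible. For every $f$, summing over the points of the groups,

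$$BA(h^*)-BA(f)\ge\frac{\Delta w}{2Vn}\sum_x|f(x)-h^*(x)|.$$

In each group, guess that the special point is the one where $f$ is most likely to output $b$. A wrong guess contributes at least 1 to the sum. Accuracy $\varepsilon$ therefore makes at least $3/4$ of the guesses correct.

At most $1/8$ of the groups receive more than $8m/V$ queries. So, for some group, the probability of a correct guess using at most $8m/V$ queries in that group is at least $\frac78\cdot\frac34-\frac18>\frac12$.

Halt the learner before it exceeds that number of queries in this group. Compare each possible special point with the law under which the group has none. The chain rule for relative entropy, (9) with $c=p$, and the inequalities of Pinsker and Jensen bound the probability of a correct guess by

$$\frac1n+\sqrt{\frac{11p\Delta^2\cdot8m/V}{2n}}.$$

Since $n\ge4$, it follows that $m\ge Vn/(704p\Delta^2)=\Omega\big(V\alpha\beta/(p\varepsilon^2)\big)$. □

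**Remarks.** When $\varepsilon\ge\alpha\beta$, the bound of Theorem 4(ii) is the same, up to a constant, as for noise-free data. For the rates quoted in the introduction, $\alpha\beta\approx0.0012$, while $(\alpha+\beta)^2\approx0.021$.

For equal costs, Theorem 4(i) improves the leading term of [11] when one error probability is smaller than the other by more than a logarithmic factor. When they are comparable, the bound of [11] is better by that logarithm. Its lower-order term can also be smaller for particular classes.

## 6. CONCLUSIONS

We have determined how many labels cost-sensitive online active learning needs in terms of the two error counts of the comparator. The price of noise under a label budget is governed by their product. This holds for every cost ratio and on arbitrary streams, and it carries over to balanced accuracy on i.i.d. data with an unknown class ratio.

The results are theoretical: the constants are large, and the running time is linear in the number of experts. Two logarithmic gaps remain, one in the noise-free term of Theorem 3 and one between Theorems 4 and 5.
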